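# Couplings That Make Classifier-Free Guidance Exact at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) at scale $w$ is meant to sample the tilted law proportional to $p(x)\,p(c\mid x)^w$. When noise and data are paired independently it generally fails to do so, even with exact velocity fields. We prove that the pairing alone can remove this failure. For Gaussian-smoothed data with finitely many classes in dimension at least two, there is a single noise–data coupling under which ordinary CFG samples the tilted law exactly, for every class and every $w\ge1$. This follows from a universality theorem. Prescribe an output law for each class and each $w>1$, continuously in $w$. Then any regular coupling can be changed on an arbitrarily small fraction of its pairs so that CFG produces exactly these laws. The data, source, linear interpolant, loss and sampler are unchanged. As a consequence, neither the transport cost of a coupling nor its prediction gap can bound its guided sampling error. All results concern population velocity fields and exact integration.

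## 1 Introduction

Flow matching [1, 2, 3] learns a velocity field from pairs of noise and data samples. The joint law of these pairs, called the coupling, is a design choice. For unconditional generation this choice affects the shape of the trajectories but not the law of the samples, provided the field is exact and its flow is well posed.

Conditional models are usually sampled with classifier-free guidance [4], for which there is no such invariance. Under independent pairing, CFG generally misses the tilted distribution that motivated it [5, 6, 7]. Existing remedies change the sampler [8] or the training objective [9].

Petrović et al. [10] recently showed that the coupling also matters. Their Global Transport (GT) coupling ignores labels when matching noise to data. In their experiments it makes unguided samples worse and guided samples better. They ask whether a coupling designed for the conditional and unconditional fields jointly can improve the guided sampler. They bound the gap between these fields by the excess transport cost, and leave open whether such quantities imply an ordering of sample quality. Behind both questions lies a more basic one:

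> Which distributions can CFG generate if only the coupling may be changed?

We show that it can generate any of them, and that the choice can be made separately at each guidance scale above one. Our contributions are:

- We prove that one coupling realizes any prescribed continuous family of guided output laws, exactly and at all scales $w>1$ (Theorem 4.2). In particular, one coupling makes CFG an exact sampler of the whole tilted family (Corollary 4.3).
- We show that any continuous, locally Lipschitz correction to the guided ODE with linear growth can be imitated by the coupling, to any accuracy (Theorem 4.1).
- We show that couplings with nearly optimal cost and nearly zero prediction gap include both perfect and completely collapsed guided samplers (Corollary 4.4).

## 2 Background and preliminaries

**Flow Matching.** Throughout, $d\ge2$ and $p_0=\mathcal N(0,I_d)$. The data law $p_1(x,k)$ has $K\ge2$ labels, each of positive probability. A *coupling* $\pi=(\pi_k)_{k\le K}$ is a law of $(x_0,x_1,k)$ with $x_0\sim p_0$ and $(x_1,k)\sim p_1$.

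Put $x_t=(1-t)x_0+tx_1$ and $v=x_1-x_0$. Let $\rho_k(t,\cdot)$ be the density of $x_t$ under the sub-probability measure $\pi_k$, and let $\rho=\sum_k\rho_k$. The flow matching loss with independent label dropout is minimized by

$$u_k(t,x)=\mathbb E[v\mid x_t=x,\,k],\qquad u(t,x)=\mathbb E[v\mid x_t=x]=\sum_k\frac{\rho_ku_k}{\rho}.$$

Adding a signed density $f$ to $\pi_k$ changes $\rho_k$ and $\rho_ku_k$ by

$$\rho[f](t,x)=\int f(x-tv,\,x+(1-t)v)\,dv,\qquad j[f](t,x)=\int v\,f(x-tv,\,x+(1-t)v)\,dv .$$

**Classifier-free Guidance.** The guided trajectory $X^\pi$ for label $k$ and scale $w$ solves

$$\dot X_t=F_{k,w}(t,X_t),\qquad X_0\sim p_0,\qquad F_{k,w}=u+w\,g_k,\qquad g_k=u_k-u .$$

Paths are always compared from the same starting point. For a compact interval $I\subset(1,\infty)$ and a family $Z$ of random paths indexed by $(k,w)$, write

$$\|Z\|_I=\sup_{k,\;w\in I}\ \mathbb E\sup_{0\le t\le1}|Z_t| .$$

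**Transport Cost and Prediction Gap.** Let $\mathrm{Cost}(\pi)=\mathbb E|v|^2$ and $\mathrm{Gap}(\pi)=\int_0^1\mathbb E|g_k(t,x_t)|^2dt$. Proposition 4.1 of [10] states that

$$\mathrm{Gap}(\pi)\le \mathrm{Cost}(\pi)-W_2^2(p_0,p_1). \tag{1}$$

**Regular Couplings.** A coupling with finite second moments is *regular* if:

- (R1) each $\pi_k$ dominates a measure with a continuous positive density on $\mathbb R^{2d}$;
- (R2) $\rho_k$ is positive, and $\rho_k$ and $u_k$ are $C^\infty$ on $[0,1]\times\mathbb R^d$;
- (R3) $|u_k(t,x)|\le C(1+|x|)$.

We call the data *smoothed* if each $p_1(\cdot\mid k)$ is a mixture of Gaussians with bounded means and with covariances between two positive multiples of $I_d$. This covers finite Gaussian mixtures, Gaussian autoencoder latents of a finite dataset, and any bounded data plus arbitrarily weak Gaussian noise.

**Proposition 2.1.** *For smoothed data, the independent coupling is regular. Every coupling is a weak limit of regular couplings. Every coupling with a density is a total variation limit of regular couplings.*

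The proof is in Appendix A.1. The last statement covers minibatch GT, since with batch size $B$ that coupling is at most $B\,p_0\otimes p_1$.

**Modifications.** Let $\pi$ be regular, $\varepsilon\in(0,1)$, $t_*\in[0,1)$ and $m\in\mathbb N$. An *$(\varepsilon,t_*,m)$-modification* of $\pi$ is a coupling $\pi'$ such that:

- each $\pi'_k-\pi_k$ has a density in $C_c^\infty(\mathbb R^{2d})$ with both marginals zero;
- $\pi'\ge(1-\varepsilon)\pi$;
- the changes in $\rho_k$, $u_k$ and $u$ have $C^m$ norm at most $\varepsilon$ on $[0,t_*]\times\mathbb R^d$.

The second condition says that at most a fraction $\varepsilon$ of the pairs is re-paired. A modification is again regular. When modifications are composed, their values of $\varepsilon$ add.

## 3 Wall Couplings

A coupling cannot prescribe its fields freely, because its mass moves along straight lines from time $0$ to time $1$. The tool that gets around this constraint is a *wall*: a thin moving sheet of prescribed density and velocity, with arbitrarily small mass.

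**Building a wall.** Through each point of a moving hyperplane we send a bundle of lines with smoothly spread velocities. The lines disperse before they reach either endpoint. On the hyperplane their contributions add up to a logarithmically divergent density, so their total weight can be very small.

**Proposition 3.1 (Walls).** *Fix a unit vector $n$, real numbers $V$ and $z$, and a function $0\le a\in C_c^\infty((0,1)\times\mathbb R^d)$. Let $U(t,x)$ be a smooth vector field, constant outside a compact set, with $n\cdot U=V$.*

*For $\beta\in(0,1)$ there are functions $f_\beta\in C_c^\infty(\mathbb R^{2d})$, with both marginals zero and supports in a fixed compact set. There are also profiles $P_\beta:\mathbb R\to[0,1]$, depending only on $\beta$ and $d$, with $P_\beta(0)=1$. As $\beta\to0$, they satisfy:*

1. *$P_\beta\to0$ uniformly outside every neighborhood of $0$.*
2. *With $\psi=n\cdot x-Vt-z$, both $\rho[f_\beta]-aP_\beta(\psi)$ and $j[f_\beta]-aP_\beta(\psi)U$ tend to zero uniformly on $[0,1]\times\mathbb R^d$.*
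3. *The negative part of $f_\beta$ tends to zero uniformly.*
4. *If $J\subset[0,1]$ is closed and $J\times\mathbb R^d$ misses $\operatorname{supp}a$, then $\rho[f_\beta]$ and $j[f_\beta]$ tend to zero there in every $C^m$ norm.*

The proof is in Appendix A.2.

**Trapping guided trajectories.** Build a dense wall from labels other than $c$, with speed $V>n\cdot u_c$. This leaves $u_c$ unchanged and brings $n\cdot u$ close to $V$ inside the wall. The guided normal velocity there is close to $V-w(V-n\cdot u_c)$, which is less than $V$. A trajectory with $n\cdot F_{c,w}>V$ outside the wall therefore catches up with it and cannot cross. If the wall also moves tangentially, it acts as a conveyor belt.

To describe the resulting motion, define an *elementary field for $\pi$ at time $s$* to be

$$A_{k,w}(x)=\mathbf 1_{\{k=c\}}\,\big(n\cdot F_{c,w}(s,x)-V\big)_+\,\chi(x)\,e . \tag{2}$$

Here $c$ is a label, $|n|=1$, $e\perp n$ and $\chi\in C_c^\infty(\mathbb R^d)$. We require

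$$n\cdot u(s,x)<n\cdot u_c(s,x)<V\qquad\text{on }\operatorname{supp}\chi. \tag{3}$$

**Proposition 3.2 (Impulses).** *Let $\pi$ be regular and let $I\subset(1,\infty)$ be a compact interval. Let $A^1,\dots,A^N$ be elementary fields at times $t_*<s_1<\dots<s_N<1$. Let $\widehat X$ follow the guided ODE of $\pi$, except that at time $s_i$ it jumps by the time-one flow of $A^i$. For every $\varepsilon$ and $m$ there is an $(\varepsilon,t_*,m)$-modification $\pi'$ with*

$$\|X^{\pi'}-\widehat X\|_I\le\max_i\|A^i\|_\infty+\varepsilon .$$

The proof in Appendix A.3 uses a fine periodic array of belts. Just ahead of each belt it places a denser wall, which keeps the other labels from being trapped on the belt.

## 4 What Coupling Choice Can Do Under Guidance

### 4.1 Coupling controls guided trajectories

A *control* is a family of vector fields $b_{k,w}(t,x)$ that is continuous in $(w,t,x)$. We also require it to be locally Lipschitz and of linear growth in $x$, uniformly in $k$, $w\in I$ and $t\in[0,1]$.

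**Theorem 4.1 (Imitation).** *Let $\pi$ be regular, let $I\subset(1,\infty)$ be a compact interval, and let $b$ be a control that vanishes for $t<t_*$. Let $Y$ solve $\dot Y=(F_{k,w}+b_{k,w})(t,Y)$ with $Y_0\sim p_0$. For every $\varepsilon$ and $m$ there is an $(\varepsilon,t_*,m)$-modification $\pi'$ with $\|X^{\pi'}-Y\|_I\le\varepsilon$.*

The proof in Appendix A.4 rests on the fact that (2) is a hinge function of $w$ whose knot can be placed anywhere above $1$. Sums of hinges approximate any continuous dependence on $w$.

For example, $b=(\widetilde w(t,w)-w)\,g_k$ describes a continuous guidance schedule $\widetilde w$. Its effect can be approximated with constant guidance and a different coupling.

### 4.2 Coupling controls the guided distribution

Our main result removes both the error and the restriction to a compact range of scales.

**Theorem 4.2 (Exact universality).** *Let $\pi$ be regular and $\varepsilon\in(0,1)$. For each label $k$ and each $w>1$, let $q_{k,w}$ be a probability measure on $\mathbb R^d$ with finite first moment. Assume that $w\mapsto q_{k,w}$ is $W_1$-continuous. Then there is a single coupling $\pi^\star$ with the following properties.*

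1. *$\pi^\star\ge(1-\varepsilon)\pi$, and the laws of $(x_0,k)$ and $(x_1,k)$ are those of $\pi$. The cost and the gap each change by at most $\varepsilon$.*
2. *On $[0,1)\times\mathbb R^d$ its densities $\rho_k$ are positive and its fields $u_k,u$ are $C^\infty$. The guided ODE has a unique solution on $[0,1)$ for every label, scale and starting point.*
3. *For every $k$ and every $w>1$, the limit $\lim_{t\uparrow1}X^{\pi^\star}_t$ exists almost surely and has law exactly $q_{k,w}$.*

The proof in Appendix A.5 applies Theorem 4.1 at a sequence of times approaching $1$. Each stage corrects the error of the previous one and enlarges the range of scales.

**Corollary 4.3 (Exact CFG).** *For smoothed data and every $\varepsilon\in(0,1)$, there is a coupling $\pi^\star\ge(1-\varepsilon)\,p_0\otimes p_1$ under which CFG has output density*

$$\frac{p_1(x)\,p_1(k\mid x)^w}{\int p_1(y)\,p_1(k\mid y)^w\,dy}$$

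*for every label $k$ and every $w\ge1$.*

### 4.3 Cost and prediction gap do not rank couplings

**Corollary 4.4.** *Let the data be smoothed, $\varepsilon>0$ and $y\in\mathbb R^d$.*

1. *There are two couplings within $\varepsilon$ of each other in total variation, both with $\mathrm{Cost}\le W_2^2(p_0,p_1)+\varepsilon$ and $\mathrm{Gap}\le\varepsilon$, that behave as follows. For all $k$ and all $w>1$, the first generates $p_1(\cdot\mid k)$ and the second generates $\delta_y$.*
2. *There is a coupling that generates $p_1(\cdot\mid k)$ at $w=1$ and $\delta_y$ at every $w>1$, for all $k$.*

Both corollaries are proved in Appendix A.6. Since $y$ is arbitrary, small excess cost and a small gap place no bound on the guided error. Neither does perfect unguided generation. An explanation of the gains reported in [10] must therefore use further structure of GT or of the learned network.

## 5 Related Work

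**Couplings for Flow Models.** Minibatch optimal transport entered flow matching in [11, 12]. Cheng and Schwing [13] studied its conditional source mismatch, and Boïté et al. [14] analyzed the population minibatch plan. Guo et al. [15] use the coupling to align noise with a property of the data, which gives control through the noise input. The closest work is [10], from which we take the idea of choosing the coupling for the guided flow.

**The Distribution Sampled by CFG.** The failure of the tilted-law interpretation is shown in [5, 6]. Jiang and Ma [7] express the guided density of a diffusion as the tilted density times a path-dependent factor. Feynman–Kac correctors [8] target the tilted law by reweighting particles. Falkiewicz et al. [9] learn it with an importance-weighted loss and a network conditioned on the exponent. In Corollary 4.3, the same two fields serve every scale under the usual linear rule.

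**Sensitivity of Guidance.** Chidambaram et al. [6] show that strong guidance can amplify small score errors. Luo et al. [16] show that guidance activates errors that leave unguided marginals unchanged. Our fields have no estimation error. They minimize the loss exactly for a valid coupling of the true data.

**Ensemble Control.** Steering a parametrized family of systems with one input is the subject of ensemble control [17]. Approximating a transport by composing hinge-shaped flows appears in [18], where those fields are available by assumption. Here they have to be produced from a positive measure on straight lines. The divergence behind Proposition 3.1 is related to the singular kernel of tomographic back-projection [19].

## 6 Conclusion

When the source is independent of the label, the data determine the exact conditional sampler's output at $w=1$. At every larger scale, the output can be set freely through the coupling. This makes the intended tilted family attainable with the standard loss and sampler. It also rules out general guarantees based only on cost, prediction gap or unguided quality.

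**Limitations and future work.** These are existence results for population fields. The walls are extremely thin, and we do not claim that a practical network can learn them or that a few-step solver can resolve them. The results do not explain why GT itself performs well. We assume finitely many labels, positive class densities and $d\ge2$. A natural next problem is to determine the attainable outputs under a Lipschitz bound on the fields.

## References

1. Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
2. X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
3. M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
4. J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.
5. A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
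6. M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.
7. E. Jiang, Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.
8. M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. ICML, 2025.
9. M. Falkiewicz, F. Lavda, J. Ramapuram, A. Kalousis. Learning $\omega$-powered conditional distributions with importance-weighted flow matching. arXiv:2610.16419.
10. K. Petrović et al. Global transport couplings for classifier-free guided flows. arXiv:2610.07555.
11. A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML, 2023.
12. A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.
13. H. K. Cheng, A. Schwing. The curse of conditions: analyzing and improving optimal transport for conditional flow-based generation. ICCV, 2025.
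14. S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
15. K. Guo et al. Reward transport: property control in flow matching via noise-space alignment. arXiv:2607.08781.
16. P. Luo, Y. Yao, B. Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451.
17. J.-S. Li, N. Khaneja. Control of inhomogeneous quantum ensembles. Physical Review A 73, 2006.
18. D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. SIAM Review 65, 2023.
19. F. Natterer. *The Mathematics of Computerized Tomography*. 1986.
20. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd edition, 2008.
21. V. Guillemin, A. Pollack. *Differential Topology*. 1974.

## A Proofs and Derivations

We use three standard facts.

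- **Stability.** Fields with a common linear growth bound have trajectories bounded by $C(1+|X_0|)$. For such paths, convergence that is uniform in $(k,w)$ and over bounded sets of starting points implies convergence in $\|\cdot\|_I$. The same holds if events of uniformly vanishing probability are excluded. Continuous dependence on the field follows from Grönwall's inequality, and needs only the limiting field to be locally Lipschitz.
- **Transport.** A weakly continuous curve of probability measures that solves the continuity equation is transported by the flow of its field. This holds if the field is locally bounded and locally Lipschitz, uniformly in time, and integrable along the curve [20, Proposition 8.1.8].
- **Transversality.** If $(y,p)\mapsto g(y,p)$ is a smooth submersion, then $0$ is a regular value of $g(y,\cdot)$ for almost every $y$ [21, Chapter 2, §3].

### A.1 Proof of Proposition 2.1: Regular couplings

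Under the independent coupling, condition on one Gaussian component. Then $(x_t,v)$ is Gaussian with bounded mean and covariance, and the covariance of $x_t$ is uniformly positive definite. Hence $\mathbb E[\,|v|\mid x_t=x]\le C(1+|x|)$. Averaging over components preserves this bound, which gives (R3). The density $p_0\otimes p_1(\cdot,k)$ is a positive Schwartz function, which gives (R1) and (R2).

It follows that any coupling is regular if it has Schwartz densities lying between two positive multiples of $p_0\otimes p_1(\cdot,k)$.

Now take any coupling $\pi$ and $\delta\in(0,1)$. Restrict $(1-\delta)\pi$ to a compact set and mollify it with a compactly supported kernel. This gives $0\le\kappa_k\in C_c^\infty$, with marginals $\kappa_k^0$ and $\kappa_k^1$. The densities $p_0$ and $p_1(\cdot,k)$ are continuous and positive. So for a narrow enough kernel,

$$r_0:=p_0-\sum_k\kappa_k^0\ge\tfrac\delta2p_0,\qquad r_k:=p_1(\cdot,k)-\kappa^1_k\ge\tfrac\delta2p_1(\cdot,k).$$

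Then $\kappa_k+r_0\otimes r_k/\!\int r_0$ defines a coupling, which is regular by the previous paragraph. Let $\delta\to0$, enlarge the compact set and shrink the kernel. These couplings converge to $\pi$ weakly, and in total variation if $\pi$ has a density. ∎

### A.2 Proof of Proposition 3.1: Walls

**The profile.** Let $\varphi$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball. Let $S$ be its one-dimensional marginal, and put $S_\beta(y)=\beta^{-1}S(y/\beta)$. Define

$$P_\beta(\psi)=\eta\int_{-1}^1\!\int S_\beta(\psi+h\,n\cdot\xi)\,\varphi(\xi)\,d\xi\,dh=\eta\int_{-1}^1(S_\beta*S_{|h|})(\psi)\,dh,$$

where $\eta=\eta(\beta)$ is chosen so that $P_\beta(0)=1$. A convolution of two even unimodal functions is largest at $0$, so $P_\beta\le1$.

As $\beta\to0$ we have $(S_\beta*S_{|h|})(0)\to S(0)/|h|$, which is not integrable in $h$. Fatou's lemma gives $\eta\to0$. If $|\psi|\ge r\ge2\beta$, only $|h|\ge r/2$ contributes, and so $P_\beta(\psi)\le C_r\eta$. This proves item 1.

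**The lines.** Define

$$\kappa(x_0,x_1)=\eta\int_0^1a(t',x_{t'})\,S_\beta(n\cdot x_{t'}-Vt'-z)\,\varphi\big(v-U(t',x_{t'})\big)\,dt' .$$

This function is smooth and nonnegative, and its support lies in a compact set independent of $\beta$. Extend $a$ by zero in time and put $t'=t+h$. Then

$$\rho[\kappa](t,x)=\eta\int_{-1}^1\!\int S_\beta\big(\psi+h(n\cdot v-V)\big)\,\Gamma(h,v)\,dv\,dh,$$

where $\Gamma(h,v)=a(t+h,x+hv)\,\varphi\big(v-U(t+h,x+hv)\big)$. The formula for $j[\kappa]$ has an additional factor $v$. Uniformly in $t$, $x$ and $\beta$,

$$|\Gamma(h,v)-\Gamma(0,v)|\le C|h|\,\mathbf 1_{\{|v|\le C\}},\qquad \int_{|v|\le C}S_\beta\big(\psi+h(n\cdot v-V)\big)\,dv\le \frac{C'}{|h|}.$$

So replacing $\Gamma(h,v)$ by $\Gamma(0,v)$ costs $O(\eta)$ in both formulas. After this replacement, substitute $v=U(t,x)+\xi$. The term linear in $\xi$ vanishes by the symmetry $(h,\xi)\mapsto(-h,-\xi)$. Therefore

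$$\rho[\kappa]=aP_\beta(\psi)+O(\eta),\qquad j[\kappa]=aP_\beta(\psi)U+O(\eta). \tag{4}$$

**Restoring the marginals.** Let $\lambda$ be the measure $\eta\,a(t',y)S_\beta(n\cdot y-Vt'-z)\,dt'dy$. Its mass is $M=\int\kappa\le C\eta$. For $t\in J$, the substitution $y=x+(t'-t)v$ gives

$$\rho[\kappa](t,x)=\int|t'-t|^{-d}\,\varphi\Big(\frac{y-x}{t'-t}-U(t',y)\Big)\,d\lambda(t',y).$$

Here $|t'-t|$ is bounded below, so every derivative of $\rho[\kappa]$ is $O(M)$ on $J\times\mathbb R^d$. The same holds for $j[\kappa]$.

Taking $J=\{0,1\}$ shows that the marginals $\kappa^0$ and $\kappa^1$ are $O(M)$ in every $C^m$ norm. Set

$$f_\beta=\kappa-\kappa^0\otimes\kappa^1/M,$$

or $f_\beta=0$ if $M=0$. Both marginals of $f_\beta$ vanish. The subtracted term has fixed compact support and is $O(\eta)$ in every $C^m$ norm. Together with (4), this proves items 2–4. ∎

### A.3 Proof of Proposition 3.2: Impulses

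We first treat one elementary field $A$ at time $s$. Let $\Psi_\theta$, $0\le\theta\le1$, be its flow. Put

$$\alpha=V-n\cdot u,\qquad\alpha_k=V-n\cdot u_k,\qquad\omega=1-\rho_c/\rho\in(0,1).$$

By (3), there are a compact neighborhood $Q$ of $\operatorname{supp}\chi$ and a number $\tau_0>0$ such that $0<\alpha_c<\alpha$ on $[s,s+\tau_0]\times Q$. Fix $H>0$ such that

$$\frac{\alpha}{1+\omega H}\le\alpha_c\qquad\text{on }[s,s+\tau_0]\times Q. \tag{5}$$

Let $\tau\to0$, and put $\ell=\tau^2$, $r=\tau^3$ and $\delta=\tau^{1/3}$. Constants below are independent of $\tau$, $k$ and $w\in I$. They may depend on a fixed bounded set of starting points.

**Construction.** Choose a smooth function $0\le\zeta\le1$ that equals $1$ on $[s,s+\tau]\times Q$ and has compact support in $(s-r,s+\tau+r)\times\mathbb R^d$. Let $\theta(t)$ be smooth and nondecreasing, equal to $0$ for $t\le s$ and to $1$ for $t\ge s+\tau$, with $|\theta'|\le C/\tau$ and $|\theta''|\le C/\tau^2$. Put $T=-\theta'\alpha\chi$.

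For each $k\ne c$, add two families of walls to $\pi_k$:

- *belts*, with $z\in\ell\mathbb Z$, $a=H\zeta\rho_k$ and $U=Vn+Te$;
- *guards*, with $z\in\ell\mathbb Z+3r$, $a=2H\zeta\rho_k$ and $U=Vn$.

We use only the finitely many walls that come within distance $1$ of $\operatorname{supp}\zeta$. Call the result $\pi^\tau$.

From now on write $\psi=n\cdot x-Vt$. The *zone* of a wall is the set $|\psi-z|<r$. The zones are disjoint. Define $\mu=H\zeta P_\beta(\psi-z)$ in a belt zone, $\mu=2H\zeta P_\beta(\psi-z)$ in a guard zone, and $\mu=0$ elsewhere. Let $\mu_b$ equal $\mu$ in belt zones and $0$ elsewhere.

For fixed $\tau$ and $\beta\to0$, Proposition 3.1 shows that the fields of $\pi^\tau$ differ by a uniform $o(1)$ from

$$u'=Vn+\frac{u-Vn+\omega\mu_bTe}{1+\omega\mu},\qquad u'_c=u_c,\qquad u'_k=Vn+\frac{u_k-Vn+\mu_bTe}{1+\mu}\quad(k\ne c). \tag{6}$$

Choose $\beta=\beta(\tau)$ so small that three conditions hold:

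- The guided fields are within $\tau$ of those given by (6).
- We have $\pi^\tau\ge(1-\tau)\pi$. This is possible by (R1).
- Outside the time interval $(s-r,s+\tau+r)$, the changes in $\rho_k,u_k,u$ have $C^{\lceil1/\tau\rceil}$ norm at most $r$.

The guided field is now a sum of a slow part and a fast part. The slow part is bounded by $C(1+|x|)$. The fast part is parallel to $e$, is supported in $[s,s+\tau]\times\operatorname{supp}\chi$, and is bounded by $C\mu_b/\tau$. In particular, trajectories are bounded by $C(1+|X_0|)$ uniformly in $\tau$.

**Claim.** Let $X$ be a guided trajectory of $\pi^\tau$ with $X_s=x$. Suppose that for some $z\in\ell\mathbb Z$,

$$n\cdot x-Vs\in(z+4r,\ z+\ell-r). \tag{7}$$

Then

$$\sup_{s\le t\le s+\tau}|X_t-\Psi_{\theta(t)}(x)|\le C\delta. \tag{8}$$

If $X$ avoids $\operatorname{supp}\chi$ during this window, it moves by $O(\tau)$ and $\Psi$ fixes $x$. Otherwise $X$ stays within $O(\tau)$ of $\operatorname{supp}\chi$, and hence in $Q$, throughout the window. Assume the latter.

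Put $D=n\cdot F_{k,w}-V=(w-1)\alpha-w\alpha_k$, where $F$ is the guided field of $\pi$. Along $X$, equation (6) gives

$$\dot\psi=D-L+O(\tau),\qquad L=\frac{(w-1)\alpha\,\omega\mu}{1+\omega\mu}\qquad(k=c), \tag{9}$$

$$\dot\psi=\frac{D+G(\mu)}{1+\mu}+O(\tau),\qquad G(\mu)=\frac{(w-1)\alpha(1-\omega)\mu}{1+\omega\mu}\qquad(k\ne c). \tag{10}$$

The function $G$ is increasing. Since $\min I>1$, there is $c_0>0$ such that $L\ge c_0\mu$ and $G(\mu)\ge c_0\mu$ for $0\le\mu\le2H$, and $G(2H)-G(H)\ge c_0$.

Since $|\dot\psi|\le C$, the trajectory meets at most $C/\tau$ belt zones. Let $\mathcal B\subset\mathbb R$ be the union of all belt zones. Then

$$\Big|\int_s^t\mathbf 1_{\mathcal B}(\psi)\,\dot\psi\,dt'\Big|=\Big|\int_{\psi(s)}^{\psi(t)}\mathbf 1_{\mathcal B}\Big|\le C\tau^2. \tag{11}$$

Write $D_0=D(s,x)$ and $\Delta(t)=|X_t-x|$. There are three cases.

*Case 1: either $k=c$ and $D_0\le\delta$, or $k\ne c$ and $D_0\ge-\delta$.* We have $|D-D_0|\le C(\Delta+\tau)$. Equation (9) or (10) then gives

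$$\mu_b\le C(\delta+\Delta)+C'\,\mathbf 1_{\mathcal B}(\psi)\,\dot\psi,$$

with $C'=-1/c_0$ or $C'=(1+2H)/c_0$ respectively. By (11),

$$\Delta(t)\le C\tau+\frac C\tau\int_s^t\mu_b\le C\delta+\frac C\tau\int_s^t\Delta .$$

Grönwall's inequality yields $\Delta\le C\delta$. Also $|A(x)|\le C\delta$ and $A$ is Lipschitz, so $|\Psi_\theta(x)-x|\le C\delta$. This proves (8).

*Case 2: $k=c$ and $D_0>\delta$.* Along the flow $\Psi$ we have $|\frac{d}{d\theta}D|\le CD_+$. Hence $D(s,\Psi_\theta(x))\ge c_1\delta$ for a constant $c_1\in(0,1]$. Stop $X$ if $D(t,X_t)$ falls to $c_1\delta/2$.

Until that time, $\dot\psi>0$ on the interval in (7), because $\mu=0$ there. At $\psi=z+\ell$ we have $\mu=H$, so (5) gives

$$\dot\psi=-w\alpha_c+\frac{(w-1)\alpha}{1+\omega H}+O(\tau)\le-\alpha_c+O(\tau)<0 .$$

Thus $\psi$ stays in $(z+4r,z+\ell)$. It meets no guard zone, and $|\psi(t)-\psi(s)|\le\ell$.

By (6), the fast part of the field equals $\theta'\chi Le$. Substituting (9) gives

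$$\dot X=\theta'A(X)-\theta'\chi(X)\,\dot\psi\,e+O(1).$$

The function $t\mapsto\theta'(t)\chi(X_t)$ has supremum and total variation at most $C/\tau$. Integration by parts therefore bounds the time integral of the middle term by $C\ell/\tau=C\tau$. Grönwall's inequality gives $|X_t-\Psi_{\theta(t)}(x)|\le C\tau$. Since $\tau=o(\delta)$, the stopping condition is never met, and (8) follows.

*Case 3: $k\ne c$ and $D_0<-\delta$.* Here $\Psi$ is the identity. Stop $X$ if $\Delta$ reaches $\sqrt\tau$. Until then, $D$ and $G$ differ by $o(\delta)$ from their values $D_0$ and $G_0$ at $(s,x)$. In particular, $\dot\psi<0$ on the interval in (7).

Suppose first that $D_0+G_0(H)\ge-\delta$. At the guard center $\psi=z+3r$, equation (10) gives

$$(1+2H)\dot\psi\ge c_0-\delta-o(\delta)>0 .$$

So $\psi$ stays in $(z+3r,z+\ell-r)$ and meets no belt zone. Hence $\Delta\le C\tau$.

Suppose instead that $D_0+G_0(H)<-\delta$. Then $\dot\psi\le-\delta/(2+2H)$ on the closure of every belt zone. Each such zone is crossed at most once, in time at most $Cr/\delta$. The total time in belt zones is at most $C\tau^2/\delta$, so $\Delta\le C\tau/\delta=C\tau^{2/3}$.

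In both situations the stopping condition is never met. This proves the claim.

**The exceptional starting points.** For $X_0$ in a bounded set, $|X^{\pi^\tau}_s-X^\pi_s|\le Cr$. So (7) can fail only if $n\cdot X^\pi_s-Vs$ lies within $Cr$ of $\ell\mathbb Z$. The law of $X_s^\pi$ has a locally bounded density, uniformly in $k$ and $w\in I$. This event therefore has probability $O(r/\ell)=O(\tau)$.

**Several impulses.** Let $R=\max_i\|A^i\|_\infty$. For small $\varepsilon$, the windows $[s_i,s_i+\varepsilon]$ are disjoint. Let $E_\varepsilon$ be their union. We prove by induction on $N$ that an $(\varepsilon,t_*,m)$-modification can achieve

$$\big\|\big(|X^{\pi'}-\widehat X|-R\,\mathbf 1_{E_\varepsilon}\big)_+\big\|_I\le\varepsilon,$$

which implies the proposition. The case $N=0$ is trivial.

Construct $\pi^\tau$ for the first impulse. Condition (3) is open. So for small $\tau$, the data $(c,n,e,V,\chi)$ of each later impulse define an elementary field for $\pi^\tau$, and this field converges uniformly to the original one.

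Let $\widehat X^\tau$ follow the guided ODE of $\pi^\tau$ with these later jumps. The claim, the bound on the exceptional event and stability give

$$\big\|\big(|\widehat X^\tau-\widehat X|-R\,\mathbf 1_{[s_1,s_1+\tau]}\big)_+\big\|_I\to0 .$$

Fix a small $\tau$, and apply the induction hypothesis to $\pi^\tau$ and $\widehat X^\tau$ with tolerance $\varepsilon/2$. The windows are disjoint, so the errors of size $R$ do not add. ∎

### A.4 Proof of Theorem 4.1: Imitation

Each of the first three steps changes $Y$ by an arbitrarily small amount in $\|\cdot\|_I$.

**Step 1: compact support.** Multiply $b$ by smooth cutoffs increasing to $1$. By stability, we may assume that $b$ is Lipschitz in $x$ and supported in a compact set $\mathcal K\subset(t_*,1)\times\mathbb R^d$.

**Step 2: avoiding the zeros of $g_k$.** Fix a label $k$ and a point $p\in\mathcal K$. For any constant vector $U$, Proposition 3.1 gives an $f$ with zero marginals for which $(\rho[f],j[f])(p)$ is arbitrarily close to $(1,U)$. Add a multiple of $f$ to $\pi_k$. The derivative of $g_k(p)$ with respect to that multiple is arbitrarily close to

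$$\frac{U-u_k}{\rho_k}-\frac{U-u}{\rho}.$$

Since $\rho_k<\rho$, these vectors cover $\mathbb R^d$ as $U$ varies.

By compactness, finitely many such perturbations $f_i$ give a family $\pi+\sum_iy_if_i$ for which every map $(y,p)\mapsto g_k(p)$ is a submersion near $\{0\}\times\mathcal K$. For small $y$ this is an arbitrarily small modification of $\pi$, and it changes $F$ uniformly by $O(|y|)$. By transversality, we can choose $y$ so that $0$ is a regular value of every $g_k$ near $\mathcal K$. Replace $\pi$ by this modification.

The set $Z_k=\{p\in\mathcal K:g_k(p)=0\}$ is now covered by finitely many compact smooth arcs in $\mathbb R^{d+1}$. Follow the flow of $F+b$ backward from these arcs to time $0$. This produces curves in $\mathbb R^d$ whose total length is bounded uniformly in $k$ and $w\in I$.

The graph of $Y$ comes within distance $\sigma$ of $Z_k$ only if $Y_0$ is within $C\sigma$ of these curves. That event has probability $O(\sigma^{d-1})$, which tends to zero because $d\ge2$. Multiply $b_{k,w}$ by a Lipschitz cutoff that is $0$ within distance $\sigma/2$ of $Z_k$ and $1$ beyond distance $\sigma$. This changes $Y$ only on that event. We may therefore assume that $b_{k,w}$ is supported in a compact set $\mathcal K_k$ on which $g_k\neq0$.

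**Step 3: decomposition into elementary fields.** Fix a label $c$ and a point $p\in\mathcal K_c$. Take a unit vector $n$ with $\gamma=n\cdot g_c(p)>0$ and a knot $w_0>1$. Put $V=n\cdot u(p)+w_0\gamma$. Then the inequalities in (3) hold near $p$, and

$$\big(n\cdot F_{c,w}(p)-V\big)_+=\gamma\,(w-w_0)_+ .$$

These hinges span all continuous piecewise linear functions on $I$, because two knots in $(1,\min I)$ supply the affine functions. As $d\ge2$, the hyperplanes $n^\perp$ with $n\cdot g_c(p)>0$ together span $\mathbb R^d$.

Hence $w\mapsto b_{c,w}(p)$ is uniformly approximated by finite sums $\sum_i(n_i\cdot F_{c,w}(p)-V_i)_+e_i$ with $e_i\perp n_i$. By continuity, the approximation and the inequalities persist on a neighborhood of $p$, uniformly in $w$.

Combine these local approximations by a smooth partition of unity on each $\mathcal K_c$. This approximates $b$ uniformly by a finite sum $\sum_{i=1}^MA^i(t,x)$. Each $A^i$ is Lipschitz and compactly supported in $(t_*,1)\times\mathbb R^d$, and $A^i(t,\cdot)$ is elementary at time $t$. By stability, we may assume that $b$ equals this sum.

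**Step 4: splitting.** Divide $[t_*,1]$ into intervals of length $h$. In each interval choose $M$ distinct interior times. At the $i$-th such time $s$, apply the impulse $hA^i(s,\cdot)$.

Over one interval, the resulting path $\widehat X$ has increment $h(F+b)+O(h^2)$, uniformly on bounded sets. The usual convergence estimate for Euler's method gives $\|\widehat X-Y\|_I\to0$ as $h\to0$. The impulses have size $O(h)$, so Proposition 3.2 completes the proof. ∎

### A.5 Proof of Theorem 4.2: Exact universality

**Lemma A.1 (One correction).** *Let $\pi$ be regular, and let $\nu_{k,w}$ be the law of $X_1^\pi$. For every $I,\varepsilon,t_*,m$ there is an $(\varepsilon,t_*,m)$-modification $\pi'$ such that, for all $k$ and all $w\in I$,*

$$W_1\big(\mathrm{Law}(X_1^{\pi'}),q_{k,w}\big)\le\varepsilon,\qquad\mathbb E\sup_t|X^{\pi'}_t-X^\pi_t|\le W_1(\nu_{k,w},q_{k,w})+\varepsilon .$$

*Proof.* We construct a control for each label and omit $k$ from the notation. The density of $\nu_w$ is jointly continuous in $(w,x)$, and its first moment is continuous in $w$. By Scheffé's lemma, $w\mapsto\nu_w$ is continuous in $L^1((1+|x|)dx)$.

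Let $(y,y+\Delta)$ be a $W_1$-optimal pair for $(\nu_w,q_w)$. Both families are $W_1$-compact over $I$, so the variables $|\Delta|$ are uniformly integrable. Choose $R$ such that $\mathbb E|\Delta|\mathbf 1_{\{|\Delta|>R\}}\le\varepsilon$ for all $w\in I$, and reset $\Delta$ to zero when $|\Delta|>R$.

Keep the laws of $(y,\Delta)$ at the points of a fine grid in $I$, and interpolate these laws linearly in $w$. Put $Z_\theta=y+\sigma\xi+\theta\Delta$, where $\xi$ is an independent standard Gaussian. For a fine enough grid and small enough $\sigma>0$, every $w\in I$ satisfies

$$\int(R+|x|)\,d|\mathrm{Law}(Z_0)-\nu_w|\le\varepsilon,\qquad W_1(\mathrm{Law}(Z_1),q_w)\le2\varepsilon,\qquad\mathbb E|\Delta|\le W_1(\nu_w,q_w)+\varepsilon .$$

The field $B_w(\theta,x)=\mathbb E[\Delta\mid Z_\theta=x]$ is bounded by $R$. It is a ratio of Gaussian convolutions, so it is jointly continuous together with its $x$-derivatives. Its flow $\Phi_\theta$ carries the law of $Z_0$ to that of $Z_\theta$. By Jensen's inequality, its mean path length under this initial law is at most $\mathbb E|\Delta|$.

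Every path of $\Phi$ has length at most $R$. Changing the initial law to $\nu_w$ therefore gives

$$W_1\big((\Phi_1)_\#\nu_w,q_w\big)\le3\varepsilon,\qquad\int\sup_\theta|\Phi_\theta(x)-x|\,d\nu_w\le W_1(\nu_w,q_w)+2\varepsilon. \tag{12}$$

Let $\theta(t)$ increase smoothly from $0$, for $t\le1-h$, to $1$ at $t=1$, where $1-h>t_*$. Use the control $b=\theta'(t)B_w(\theta(t),x)$. The controlled path $Y$ equals $X^\pi$ up to time $1-h$.

On $[1-h,1]$ we have $\int\theta'=1$, while $F$ contributes $O(h)$ on bounded sets. By Grönwall's inequality, $Y_t-\Phi_{\theta(t)}(X^\pi_1)\to0$ on this interval as $h\to0$. Also $X^\pi_t-X^\pi_1\to0$ there. Both limits are uniform in $t$, in $w\in I$ and over bounded sets of starting points.

Choose $h$ small and apply Theorem 4.1. Together with (12), this proves the lemma with $5\varepsilon$ in place of $\varepsilon$. ∎

**Iteration.** Put $\pi^0=\pi$. For $i\ge1$, set

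$$\varepsilon_i=\varepsilon2^{-i},\qquad t_i=\frac{i}{i+1},\qquad I_i=\Big[1+\frac1i,\ i+2\Big].$$

Let $\pi^i$ be the $(\varepsilon_i,t_i,i)$-modification of $\pi^{i-1}$ given by Lemma A.1 on $I_i$. Consecutive couplings are within $\varepsilon_i$ in total variation. They converge to a coupling $\pi^\star$ with the same laws of $(x_0,k)$ and $(x_1,k)$ as $\pi$, and

$$\pi^\star\ge\prod_i(1-\varepsilon_i)\,\pi\ge(1-\varepsilon)\pi .$$

**The fields.** Fix $\bar t<1$. On $[0,\bar t]\times\mathbb R^d$, the increments of $\rho_k$, $u_k$ and $u$ are summable in every $C^m$ norm. Their limits are therefore smooth, and the limiting fields have linear growth there. The limiting densities are at least $(1-\varepsilon)$ times the original ones.

For $\phi\in C_c(\mathbb R^d)$, we can pass to the limit in

$$\int\phi(x_t)\,d\pi^i_k=\int\phi\,\rho^i_k\,dx,\qquad\int\phi(x_t)\,v\,d\pi_k^i=\int\phi\,\rho_k^iu_k^i\,dx,$$

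because the fixed marginals make $|v|$ uniformly integrable. Thus the limits are the densities and fields of $\pi^\star$. This proves item 2.

**The output.** Fix $k$ and $w>1$. For all large $i$ we have $w\in I_{i-1}$, and Lemma A.1 gives

$$\mathbb E\sup_t|X_t^{\pi^i}-X_t^{\pi^{i-1}}|\le\varepsilon_{i-1}+\varepsilon_i .$$

These bounds are summable. So almost surely, $X^{\pi^i}$ converges uniformly on $[0,1]$ to a continuous path. Its endpoint has law $q_{k,w}$, since $W_1(\mathrm{Law}(X_1^{\pi^i}),q_{k,w})\le\varepsilon_i$. The fields converge uniformly on each $[0,\bar t]\times\mathbb R^d$, so this path equals $X^{\pi^\star}$ on $[0,1)$. This proves item 3.

**Cost and gap.** Write $\pi^\star=(1-\varepsilon)\pi+\varepsilon\widetilde\pi$, where $\widetilde\pi$ is a coupling. Every coupling has cost at most $2\mathbb E|x_0|^2+2\mathbb E|x_1|^2$. The cost therefore changes by $O(\varepsilon)$.

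The gap is the minimal unconditional regression loss minus the minimal conditional one. Let $\mathcal L$ be either minimal loss. Then $\mathcal L(\pi^\star)\ge(1-\varepsilon)\mathcal L(\pi)$. Conversely, take a bounded predictor that is nearly optimal for $\pi$. Its loss under $\pi^\star$ exceeds its loss under $\pi$ by at most $C\varepsilon$, with $C$ independent of $\widetilde\pi$.

Hence both losses converge to those of $\pi$ as $\varepsilon\to0$. Running the construction with a small enough $\varepsilon$ proves item 1. ∎

### A.6 Proofs of Corollaries 4.3 and 4.4

**The scale $w=1$.** Suppose that Theorem 4.2 is applied to the independent coupling, which is regular by Proposition 2.1. Then $x_0$ and $k$ remain independent under $\pi^\star$. At $w=1$, the transport fact shows that $X_t$ has the law of $x_t$ given $k$, for all $t<1$. Its expected length is at most $\mathbb E[\,|v|\mid k]<\infty$. So $X_t$ converges almost surely, and its limit has law $p_1(\cdot\mid k)$.

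**Corollary 4.3.** Since $p_1(k\mid x)\le1$, dominated convergence shows that the tilted laws are $W_1$-continuous in $w$. Apply Theorem 4.2 to the independent coupling with these targets. The preceding paragraph covers $w=1$. ∎

**Corollary 4.4.** Cost is weakly continuous on couplings with fixed marginals of finite second moment. By Proposition 2.1, there is a regular coupling with cost at most $W_2^2(p_0,p_1)+\varepsilon/2$. Apply Theorem 4.2 to it twice with tolerance $\min(\varepsilon,1)/2$, once with $q_{k,w}=p_1(\cdot\mid k)$ and once with $q_{k,w}=\delta_y$. The gap bounds follow from (1). This proves item 1.

For item 2, apply Theorem 4.2 to the independent coupling with $q_{k,w}=\delta_y$, and use the paragraph on $w=1$. ∎
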